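\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\hL}{\hat{\mathbf{L}}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\hS}{\hat{\boldsymbol{\Sigma}}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\boldsymbol{\Delta}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\tJ}{\widetilde{\mathbf{J}}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\stot}{s_{\mathrm{tot}}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\off}[1]{\|#1\|_{1,\mathrm{off}}}

\begin{document}

\title{A Short Proof of the Error Bound for Joint\\ Graph Laplacian Learning via Kron Reduction}
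\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The structured fusion estimator of Yuan, Soh, Yang, Guo and Quek learns several related graph Laplacians from Gaussian graph signals. Its main guarantee is a non-asymptotic error bound in Frobenius norm. In this paper, we derive that bound by evaluating one first-order optimality inequality at two points. The first point is the estimate with one node eliminated, which shows that all estimated degrees are bounded. The second point is the truth, which gives the error bound. No dual norm, error cone, Taylor remainder or localization is needed, and the sample size, the regularization parameter and the constants are the original ones. We make explicit two side conditions on which the original proof also relies. One holds whenever the bound is smaller than the error of the zero estimate. The other holds whenever the sparsity parameter counts the edges of all the graphs. Counterexamples show that the statement is false if either is omitted.
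\end{abstract}

\begin{IEEEkeywords}
Graph learning, graph Laplacian, structured fusion regularization, non-asymptotic error bound, Kron reduction.
\end{IEEEkeywords}

\section{Introduction}
Signals recorded on a common set of nodes often come from several related networks, for instance the networks of one brain at successive times. Estimating these networks together lets each of them benefit from the data of the others. Yuan \emph{et al.}~\cite{yuan} do so by maximizing a Gaussian likelihood over $K$ graph Laplacians, with a penalty whose Gram matrix describes how the graphs are related. Their main theorem \cite[Theorem~1]{yuan} bounds the Frobenius error of the resulting estimator.

The difficulty in proving such a bound is that the log-determinant flattens as its argument grows. Its curvature is useful only after the estimate is known to be of moderate size. The usual remedy is to work in a small ball around the truth, and then to argue that the estimate cannot leave the ball. For Laplacians this detour can be avoided, because the size of the estimate follows directly from its optimality. Our contributions are the following.

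First, we bound the degrees of the estimate. Eliminating a node from a Laplacian by a Schur complement, an operation known as Kron reduction, produces another Laplacian. Comparing the estimate with its own Kron reduction gives a linear inequality for the degree of the eliminated node.

Second, we deduce the error bound by comparing the estimate with the truth. Apart from elementary linear algebra and convexity, the whole proof uses only a chi-square tail bound.

Finally, we clarify the range of the theorem. Read literally, \cite[Theorem~1]{yuan} is false for some parameter values, so we do not prove it verbatim. We prove it, with unchanged constants and half the failure probability, under the side conditions (C1) and (C2) of Section~\ref{sec:theory}. Both are weaker than what the original argument uses, and we show that neither can be omitted.

Section~\ref{sec:related} reviews earlier arguments, and Section~\ref{sec:prelim} defines the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. The complete proof of the error bound is in Appendices~\ref{app:theorem} and~\ref{app:lemmas}. Appendix~\ref{app:examples} contains the counterexamples and is not used in that proof.

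\section{Related Work}\label{sec:related}
Two lines of work are close to ours, and we indicate below what is taken from each.

The first proves Frobenius bounds by localization, following Rothman \emph{et al.}~\cite{rothman} and Negahban \emph{et al.}~\cite{negahban}. Saegusa and Shojaie~\cite{saegusa} apply this method to several precision matrices, and \cite{yuan} applies it to several Laplacians. The proof in \cite{yuan} establishes decomposability of the penalty, a dual norm bound, a compatibility bound, a gradient bound, local curvature and a cone condition. It then invokes a localization lemma of \cite{negahban} and solves for an admissible radius. For other estimators, Sun \emph{et al.}~\cite{sun} localize through an intermediate point, Loh and Wainwright~\cite{loh} impose a spectral norm constraint, and Ying \emph{et al.}~\cite{ying} obtain a Frobenius rate for one Laplacian with a nonconvex penalty. Our comments on \cite{yuan} concern the arXiv text; we have not compared it with the journal version~\cite{yuanj}.

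The second line uses sign constraints to obtain short global arguments. Soloff, Guntuboyina and Jordan~\cite{soloff} start from the first-order optimality inequality for M-matrices and control an entrywise $\ell_1$-norm by a trace. Pavez~\cite{pavez} treats one Laplacian by working with the variances of differences across node pairs. We borrow all three devices. These two papers concern unpenalized estimators and the symmetrized Stein loss, which, as noted in \cite{soloff}, is comparable to the squared Frobenius error when the spectra are bounded. The step we add is the required spectral bound for the estimate (Lemma~\ref{lem:degree}). Its nearest precursor known to us is the bound of Pavez and Ortega~\cite{pavezortega} on individual edge weights. Kron reduction itself is classical~\cite{dorfler}, and the linearity of the $\ell_1$ penalty on Laplacians is already used in \cite{egilmez,yuan}.

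\textbf{Notations:} We write $[K]=\{1,\dots,K\}$, $[x]_+=\max(x,0)$ and $\langle\mathbf{A},\mathbf{B}\rangle=\tr(\mathbf{A}^\top\mathbf{B})$. The pseudo-inverse, spectral norm and Frobenius norm of $\mathbf{A}$ are $\mathbf{A}^\dagger$, $\|\mathbf{A}\|_2$ and $\fro{\mathbf{A}}$, and $\off{\mathbf{A}}=\sum_{i\ne j}|[\mathbf{A}]_{ij}|$. The extreme singular values are $\sigma_{\min}$ and $\sigma_{\max}$. For a tuple $\bL=(\bL_1,\dots,\bL_K)$, we put $\fro{\bL}^2=\sum_k\fro{\bL_k}^2$ and $\bL_{ij}=([\bL_k]_{ij})_{k\in[K]}\in\mathbb{R}^K$. The vector $\bb_{ij}=\mathbf{e}_i-\mathbf{e}_j$ is a difference of standard basis vectors.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
\subsection{Graph Laplacians}
Let $p\ge3$; for smaller $p$ the probability claim in \cite{yuan} is empty. Let $\cH$ be the space of symmetric $p\times p$ matrices with zero row sums. Every $\bH\in\cH$ satisfies
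\begin{equation}\label{eq:edges}
\bH=-\sum_{i<j}[\bH]_{ij}\,\bb_{ij}\bb_{ij}^\top,\qquad \tr\bH=-\sum_{i\ne j}[\bH]_{ij}.
\end{equation}
The set $\cL$ of Laplacians consists of the matrices in $\cH$ with nonpositive off-diagonal entries. We regard elements of $\cH$ as operators on $\mathbf{1}^\perp$. There, the Laplacian of a connected graph is positive definite, and its pseudo-inverse is its inverse. We write $|\bH|_+=\det(\bH+\mathbf{1}\mathbf{1}^\top/p)$ for the determinant on $\mathbf{1}^\perp$. This expression is used in \cite{yuan} for both the true and the estimated graphs, which are therefore connected throughout.

\subsection{The structured fusion estimator}
Let $\bL_1^*,\dots,\bL_K^*$ be Laplacians of connected graphs, and let $\bS_k=(\bL_k^*)^\dagger$. For each $k$ we observe $n_k$ independent signals $\mathbf{x}_i^{(k)}\sim\mathcal{N}(\boldsymbol{\mu}_k,\bS_k)$. Put $n=\sum_kn_k$, $\alpha_k=n_k/n$, and
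\[
\hS_k=\frac1{n_k}\sum_{i=1}^{n_k}(\mathbf{x}_i^{(k)}-\boldsymbol{\mu}_k)(\mathbf{x}_i^{(k)}-\boldsymbol{\mu}_k)^\top .
\]
Given $\rho_n>0$, $\rho\ge0$ and a Gram matrix $\tJ=\bJ^\top\bJ\in\mathbb{R}^{K\times K}$, possibly singular, the estimator is
\begin{equation}\label{eq:est}
\hL=\underset{\bL\in\cL^K}{\arg\min}\ \sum_{k=1}^K\alpha_k\big[\langle\hS_k,\bL_k\rangle-\log|\bL_k|_+\big]+\rho_n\cP(\bL),
\end{equation}
where
\[
\cP(\bL)=\sum_k\off{\bL_k}+\rho\,\cP_2(\bL),\qquad \cP_2(\bL)=\sum_{i\ne j}\|\bJ\bL_{ij}\|_2 .
\]
By \eqref{eq:edges}, $\off{\bL_k}=\tr\bL_k$ on $\cL$. The objective is strictly convex where it is finite, and it tends to $+\infty$ as a trace grows or a graph becomes disconnected. Hence $\hL$ exists, is unique, and consists of connected graphs.

\section{Theoretical Guarantees}\label{sec:theory}
Let $\cS_k=\{(i,j):i\ne j,\ [\bL_k^*]_{ij}\ne0\}$ and $\cS=\bigcup_k\cS_k$. The sparsity parameter $s$ of \cite{yuan} has two readings,
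\[
s_\cup=\mathrm{card}(\cS)\qquad\text{and}\qquad \stot=\sum_k\mathrm{card}(\cS_k).
\]
Its definition suggests the first, whereas the Cauchy--Schwarz step in \cite[Lemma~1(iii)]{yuan} requires the second. We treat both. By connectivity, $s_\cup\ge2(p-1)$ and $\stot\ge2K(p-1)$. Set
\[
\lambda=\max_k\|\bL_k^*\|_2,\quad \nu=\max_{k,i}[\bS_k]_{ii},\quad
\beta=\rho\sqrt{\sigma_{\max}(\tJ)},\quad
\kappa=\big(1+\sigma_{\min}(\tJ)\sqrt K\big)(1+\beta).
\]

\begin{theorem}\label{thm:main}
Let $s\in\{s_\cup,\stot\}$ and $0<\tau<\min_k\alpha_k$. Suppose that
\begin{equation}\label{eq:n}
n\ge\max\left\{\frac{2\ln p}{\tau},\ \frac{2^{13}15^2\lambda^2\kappa^2\nu^2}{\tau^3}\,s\ln p\right\},
\end{equation}
\begin{equation}\label{eq:rho}
\rho_n=2\big(1+\sigma_{\min}(\tJ)\sqrt K\big)\left(\frac1p+40\sqrt2\,\nu\sqrt{\frac{\ln p}{n\tau}}\right),
\end{equation}
and that
\[
\mathrm{(C1)}\quad p\tau\ge24\kappa\lambda,\qquad\qquad \mathrm{(C2)}\quad 11s\ge K(p-1).
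\]
Then, with probability at least $1-K/p$,
\begin{equation}\label{eq:bound}
\fro{\hL-\bL^*}\le B:=24\kappa\lambda^2\tau^{-3/2}\left(\frac{\sqrt s}{p}+40\sqrt2\,\nu\sqrt{\frac{s\ln p}{n}}\right).
\end{equation}
\end{theorem}

Appendix~\ref{app:theorem} gives the proof.

Formulas \eqref{eq:n}--\eqref{eq:bound} are exactly those of \cite[Theorem~1]{yuan}, where the probability is $1-2K/p$ and the side conditions are not stated. The next two remarks describe their scope.

\textbf{Remark 1}: Condition (C1) holds whenever the bound is informative. Indeed, if it fails, then $\tau<1/K$ gives
\[
B>\lambda\sqrt{s/\tau}>\lambda\sqrt{K(p-1)}\ge\fro{\bL^*},
\]
so even the zero estimate satisfies \eqref{eq:bound}. The last step of the proof in \cite{yuan} needs $12\lambda\rho_n(1+\beta)\sqrt s\le\tau$, which forces the stronger condition $p\tau\ge24\kappa\lambda\sqrt s$.

Moreover, (C1) is automatic in the high-dimensional regime $n\le Kp^2/2$ considered in \cite{yuan}, provided the edge weights are at most $35$. In that regime \eqref{eq:n} gives $p\tau\ge24\kappa\lambda\cdot80\nu\sqrt s$. Some node $i$ has $[\bL_1^*]_{ii}\le35s_\cup/p\le35\sqrt s$, and Cauchy--Schwarz gives $[\bS_1]_{ii}[\bL_1^*]_{ii}\ge(1-1/p)^2\ge4/9$. Hence $80\nu\sqrt s\ge1$.

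\textbf{Remark 2}: Condition (C2) always holds for $s=\stot$. For $s=s_\cup$ it holds whenever $K\le22$, which includes every experiment in \cite{yuan}. When it fails, the proof still gives the bound \eqref{eq:sharp} below.

Some such restrictions are unavoidable, even in the high-dimensional regime.

\begin{proposition}\label{prop:examples}
In each of the following cases there is a sequence of instances that satisfy \eqref{eq:n} and \eqref{eq:rho}, have $K=o(p)$ and $n=o(p^2)$, and violate \eqref{eq:bound} with probability tending to one:

(i) $s=\stot$, so that \emph{(C2)} holds;

(ii) $s=s_\cup$, and \emph{(C1)} holds.
\end{proposition}

The instances are constructed in Appendix~\ref{app:examples}.

\section{Conclusion}\label{sec:conclusion}
We have obtained the error bound for the structured fusion estimator from one optimality inequality, evaluated at a Kron reduction of the estimate and at the truth. The first evaluation replaces the usual localization argument by a direct degree bound. We have also shown that the two side conditions cannot be omitted. The degree bound uses the fusion term only through its Lipschitz constant, so it may be useful for other convex penalties on Laplacians.

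\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:theorem}
We state the optimality inequality and the degree bound, and then derive the theorem. Both lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:basic}
Assume \eqref{eq:rho} and $n\tau\ge2\ln p$. With probability at least $1-K/p$,
\begin{equation}\label{eq:noise}
|\langle\hS_k-\bS_k,\bH\rangle|\le\frac{\rho_n}{7}\off{\bH}\qquad\text{for all }k\in[K],\ \bH\in\cH .
\end{equation}
On this event, for every $\bL\in\cL^K$, connected or not, the difference $\bD=\hL-\bL$ satisfies
\begin{equation}\label{eq:basic}
\sum_k\alpha_k\langle\bS_k-\hL_k^\dagger,\bD_k\rangle
\le\rho_n\Big[\frac17\sum_k\alpha_k\off{\bD_k}-\sum_k\tr\bD_k+\rho\,\cP_2(\bL)-\rho\,\cP_2(\hL)\Big].
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:degree}
If \eqref{eq:noise} holds and $\rho_n\beta\le\tau/(8\lambda)$, then $\|\hL_k\|_2\le16\lambda/5$ for all $k$.
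\end{lemma}

Put $\eta=\nu\sqrt{\ln p/(n\tau)}$. Since $2^{13}15^2=(24\cdot40\sqrt2)^2$, condition \eqref{eq:n} gives
\begin{equation}\label{eq:eta}
40\sqrt2\,\eta\le\frac{\tau}{24\kappa\lambda\sqrt s}.
\end{equation}
Together with (C1) and $s\ge4$, this yields
\begin{equation}\label{eq:small}
\rho_n(1+\beta)=2\kappa\Big(\frac1p+40\sqrt2\,\eta\Big)\le\frac{\tau}{12\lambda}+\frac{\tau}{24\lambda}=\frac{\tau}{8\lambda}.
\end{equation}
Thus both lemmas apply on the event \eqref{eq:noise}. Take $\bL=\bL^*$ in \eqref{eq:basic}, and write $\bE=\hL-\bL^*$.

For the left side, the identity $\bS_k-\hL_k^\dagger=\bS_k\bE_k\hL_k^\dagger$ and Lemma~\ref{lem:degree} give
\[
\langle\bS_k-\hL_k^\dagger,\bE_k\rangle
=\fro{\bS_k^{1/2}\bE_k(\hL_k^\dagger)^{1/2}}^2
\ge\frac{\fro{\bE_k}^2}{\|\bL_k^*\|_2\|\hL_k\|_2}
\ge\frac{5\fro{\bE_k}^2}{16\lambda^2}.
\]
So the left side is at least $5\tau\fro{\bE}^2/(16\lambda^2)$.

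For the right side, note that $|\tr\bE_k|\le\sqrt{p-1}\,\fro{\bE_k}$, because $\bE_k$ has rank at most $p-1$. At off-diagonal positions outside $\cS$ we have $\bL^*_{ij}=\mathbf{0}$, and hence $[\bE_k]_{ij}\le0$. By \eqref{eq:edges} and Cauchy--Schwarz,
\begin{align*}
\off{\bE_k}&=\tr\bE_k+2\sum_{(i,j)\in\cS}\big[[\bE_k]_{ij}\big]_+\le3\sqrt s\,\fro{\bE},\\
-\sum_k\tr\bE_k&\le\sqrt{K(p-1)}\,\fro{\bE},\\
\rho\,\cP_2(\bL^*)-\rho\,\cP_2(\hL)&\le\beta\sum_{(i,j)\in\cS}\|\bE_{ij}\|_2\le\beta\sqrt s\,\fro{\bE}.
\end{align*}
Inserting these bounds into \eqref{eq:basic} and using $\sum_k\alpha_k=1$, we obtain
\begin{equation}\label{eq:sharp}
\fro{\bE}\le\frac{16\lambda^2\rho_n}{5\tau}\Big(\sqrt{K(p-1)}+\big(\tfrac37+\beta\big)\sqrt s\Big).
\end{equation}
By (C2) and $\sqrt{11}+\frac37<\frac{15}4$, the right side is at most
\[
\frac{12\lambda^2\rho_n(1+\beta)\sqrt s}{\tau}
=\frac{24\kappa\lambda^2\sqrt s}{\tau}\Big(\frac1p+40\sqrt2\,\eta\Big)\le B,
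\]
where the last step uses $\tau<1$. This proves the theorem.\hfill$\square$

\section{Proof of Lemmas}\label{app:lemmas}
\subsection{Proof of Lemma \ref{lem:basic}}
\begin{proof}
A chi-square variable $U$ with $m$ degrees of freedom satisfies, for every $x>0$,
\[
\Pr\big(|U/m-1|\ge2\sqrt{x/m}+2x/m\big)\le2e^{-x};
\]
see \cite[Lemma~1]{laurent}. For $i<j$, the variable $n_k\,\bb_{ij}^\top\hS_k\bb_{ij}/\bb_{ij}^\top\bS_k\bb_{ij}$ is chi-square with $n_k\ge n\tau$ degrees of freedom, and $\bb_{ij}^\top\bS_k\bb_{ij}\le4\nu$. Take $x=3\ln p$. Since $y=\ln p/(n\tau)\le1/2$, we have $2\sqrt{3y}+6y\le8\sqrt y$. Outside an event of probability at most $K\binom p2\cdot2p^{-3}\le K/p$, it follows that
\[
|\bb_{ij}^\top(\hS_k-\bS_k)\bb_{ij}|\le32\nu\sqrt y\le\tfrac27\rho_n\qquad\text{for all }k\text{ and }i<j,
\]
because $\rho_n\ge80\sqrt2\,\nu\sqrt y\ge112\nu\sqrt y$. Expanding $\bH$ as in \eqref{eq:edges} gives \eqref{eq:noise}.

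For $0<t<1$, the tuple $\hL-t\bD=(1-t)\hL+t\bL$ consists of connected Laplacians. By convexity, its penalty is at most $\cP(\hL)+t[\cP(\bL)-\cP(\hL)]$. Compare its objective value with that of $\hL$, divide by $t$, and let $t\to0$. The gradient of $\log|\cdot|_+$ at $\hL_k$ is $\hL_k^\dagger$, so
\[
\sum_k\alpha_k\langle\hS_k-\hL_k^\dagger,\bD_k\rangle\le\rho_n\big[\cP(\bL)-\cP(\hL)\big].
\]
Now replace $\hS_k$ by $\bS_k$ using \eqref{eq:noise}, and write the $\ell_1$ penalty as a trace. The result is \eqref{eq:basic}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:degree}}
\begin{proof}
Fix a graph $k$ and a node $i$. Let $\bv=\hL_k\mathbf{e}_i$, and let $d=v_i>0$ be the estimated degree of $i$. The other entries of $\bv$ are nonpositive and sum to $-d$. Put
\[
\bD_k=\bv\bv^\top/d,\qquad \bD_{k'}=\mathbf{0}\quad(k'\ne k).
\]
The Kron reduction $\hL_k-\bD_k$ lies in $\cL$: its row sums vanish, its $i$th row and column vanish, and its other entries are no larger than those of $\hL_k$. From $\bv\perp\mathbf{1}$, $\|\bv\|_2\ge d$, $\|\bv\|_1=2d$ and $\bv^\top\hL_k^\dagger\bv=d$, we get
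\[
\langle\bS_k,\bD_k\rangle\ge\frac d\lambda,\qquad
\langle\hL_k^\dagger,\bD_k\rangle=1,\qquad
\tr\bD_k\ge d,\qquad
\off{\bD_k}=\frac{\|\bv\|_1^2-\|\bv\|_2^2}{d}\le3d .
\]
By the triangle inequality, $\rho\,\cP_2(\hL-\bD)-\rho\,\cP_2(\hL)\le\beta\off{\bD_k}$. Therefore \eqref{eq:basic} gives
\[
\alpha_k\Big(\frac d\lambda-1\Big)\le\rho_n\Big(\frac37-1+3\beta\Big)d\le3\rho_n\beta d\le\frac38\,\alpha_k\frac d\lambda .
\]
Hence $d\le8\lambda/5$. Every row of $\hL_k$ thus has absolute sum at most $16\lambda/5$, which bounds $\|\hL_k\|_2$.
\end{proof}

\section{Proof of Proposition \ref{prop:examples}}\label{app:examples}
In both constructions $\bJ=\mathbf{I}$, $n_k=n/K$, $\tau=1/(2K)$, and all true weights are proportional to a scale $a>0$. We let $n$ be the least multiple of $K$ that satisfies \eqref{eq:n}. The quantities $\lambda\nu$, $n$ and $a\eta$ do not depend on $a$, so $a$ can be chosen last. We show that, for all large instances, \eqref{eq:bound} fails on the event \eqref{eq:noise}, whose probability is at least $1-K/p\to1$.

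\subsection{Proof of part (i)}
Here a strong group penalty creates a hub that the true graphs do not have.

\emph{Construction.} We use the polynomial set system of \cite{nisan}. Let $m=28^2$, and let $q>m$ be a prime tending to infinity. The nodes are a hub $o$ and the $N=q^{10}$ polynomials of degree at most $9$ over $\mathbb{F}_q$, so $p=N+1$. The graphs are indexed by the $K=mq$ pairs $k=(x,y)$, where $x$ lies in a fixed $m$-element subset of $\mathbb{F}_q$ and $y\in\mathbb{F}_q$. Let
\[
V_k=\{o\}\cup\{f:f(x)=y\}.
\]
Each polynomial lies in $m$ of these sets, and two distinct polynomials lie together in at most $9$.

Put $h=2\log_2p+2$ and $\rho=28h$. To define graph $k$, number the nodes from $1$ to $p$ with those of $V_k$ first, and join each $j\ge2$ to $\lfloor j/2\rfloor$. Give weight $a$ to the edges inside $V_k$, and weight $a/(K\rho)$ to the others. Then $a\le\lambda\le6a$ and $s=2KN$. For a node pair $e$, the effective resistance $\bb_e^\top\bS_k\bb_e$ is the sum of the reciprocal weights along the tree path. Since $\nu$ is at most the largest resistance, $a\nu\le K\rho h$. It follows that $n=O(pq^7\log^7q)=o(p^2)$.

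As a function of $a$, the quantity $2Ka\rho_n$ is affine and strictly increasing, and its intercept is below $1$ by \eqref{eq:eta}. Choose $a$ so that $2Ka\rho_n=1$. Then
\begin{equation}\label{eq:Bsmall}
B\le12\lambda^2\rho_n(1+\rho)\sqrt s\,\tau^{-3/2}=O(aq^6\log q).
\end{equation}

\emph{Optimality conditions.} Write $\hL_k=a\sum_ew_{k,e}\bb_e\bb_e^\top$, with $e$ ranging over unordered pairs. Put $\bw_e=(w_{k,e})_k$ and $R_{k,e}=a\,\bb_e^\top\hL_k^\dagger\bb_e$. By \eqref{eq:est}, these nonnegative weights minimize
\[
\sum_k\Big[\sum_ec_{k,e}w_{k,e}-\log\Big|\sum_ew_{k,e}\bb_e\bb_e^\top\Big|_+\Big]+\rho\sum_e\|\bw_e\|_2,
\qquad c_{k,e}=1+a\,\bb_e^\top\hS_k\bb_e .
\]
By \eqref{eq:noise}, $|a\,\bb_e^\top(\hS_k-\bS_k)\bb_e|\le1$. Hence $c_{k,e}\le h$ if $e\subset V_k$, and $c_{k,e}\ge K\rho$ otherwise. Differentiating in a positive weight gives
\begin{equation}\label{eq:kkt}
R_{k,e}=c_{k,e}+\rho\,w_{k,e}/\|\bw_e\|_2\qquad\text{whenever }w_{k,e}>0 .
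\end{equation}
Let $W_{\rm hub}$, $W_{\rm in}$ and $W_{\rm out}$ be the sums of $w_{k,e}$ over all $(k,e)$ with $o\in e\subset V_k$, with $o\notin e\subset V_k$, and with $e\not\subset V_k$, respectively.

\emph{The total weight is large.} Fix a polynomial $f$. Increasing the $m$ weights $w_{k,\{o,f\}}$ with $f\in V_k$ by a common amount cannot decrease the objective. Therefore
\[
\sum_{k:\,f\in V_k}R_{k,\{o,f\}}\le mh+\rho\sqrt m=2mh .
\]
Let $d_{k,f}=\sum_{e\ni f}w_{k,e}$. Cauchy--Schwarz gives $d_{k,f}R_{k,\{o,f\}}\ge1$, and then $\sum_{k:\,f\in V_k}d_{k,f}\ge m/(2h)$. Summing over $f$, we get
\begin{equation}\label{eq:total}
W_{\rm hub}+2W_{\rm in}+W_{\rm out}\ge\frac{mN}{2h}.
\end{equation}

\emph{Much of it is at the hub.} Since $\sum_ew_{k,e}R_{k,e}=\tr(\hL_k^\dagger\hL_k)=N$ for each $k$, equation \eqref{eq:kkt} gives $W_{\rm out}\le N/\rho$. Next, $\mathbf{0}\preceq\mathbf{A}\preceq\hL_k$ implies $\tr(\hL_k^\dagger\mathbf{A})\le\operatorname{rank}\mathbf{A}$, so $\sum_{e\subset V_k}w_{k,e}R_{k,e}\le\mathrm{card}(V_k)-1=q^9$. Let $\xi_e$ and $\zeta_e$ be the Euclidean norms of the parts of $\bw_e$ with $e\subset V_k$ and with $e\not\subset V_k$. Summing over $k$ and using \eqref{eq:kkt}, we find
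\[
\frac{mN}{\rho}\ge\sum_{e:\,\bw_e\ne\mathbf{0}}\frac{\xi_e^2}{\xi_e+\zeta_e}
\ge\sum_e(\xi_e-\zeta_e)\ge\frac{W_{\rm in}}3-W_{\rm out}.
\]
The last step holds because a pair of polynomials lies in at most $9$ sets $V_k$. Thus
\[
2W_{\rm in}+W_{\rm out}\le\frac{(6m+7)N}{\rho}\le\frac{mN}{4h},
\]
and \eqref{eq:total} gives $W_{\rm hub}\ge mN/(4h)$. The true degree of the hub is at most $3a$ in each graph. The $K$ diagonal entries at the hub therefore show that
\[
\fro{\hL-\bL^*}\ge\frac{a(W_{\rm hub}-3K)}{\sqrt K}=\Omega\big(aq^{19/2}/\log q\big).
\]
For large $q$ this exceeds \eqref{eq:Bsmall}.\hfill$\square$

\subsection{Proof of part (ii)}
Here the bias of the $\ell_1$ penalty accumulates over many identical graphs.

Let $p=2^r$ with $r\to\infty$, and take $K=r^4$ and $\rho=0$. Let every graph be the $r$-dimensional hypercube with all weights equal to $a$. Its nonzero Laplacian eigenvalues range from $2a$ to $\lambda=2ar$. Consequently $s=rp$, $\tr\bL_k^*=arp$, $\fro{\bS_k}\le\sqrt p/(2a)$ and $\lambda\nu\le r$, so $n\le p\,r^{O(1)}=o(p^2)$. Choose $a$ so small that (C1) holds and the first term of $B$ is at most the second. Then $B\le48\kappa\lambda^2\tau^{-1}\sqrt s\cdot40\sqrt2\,\eta$. By \eqref{eq:eta} and \eqref{eq:rho}, respectively,
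\begin{equation}\label{eq:Bcube}
B\le2\lambda\qquad\text{and}\qquad B\le\frac{24\lambda^2\rho_n\sqrt s}{\tau}=192\,a^2r^{5/2}K\rho_n\sqrt p .
\end{equation}

Suppose that \eqref{eq:noise} and \eqref{eq:bound} both hold, and write $\bE=\hL-\bL^*$. For $p\ge64$ we have $\tr\hL_k\ge arp-2\lambda\sqrt p\ge arp/2$. Optimality under rescaling of $\hL_k$ gives
\[
\langle\hS_k,\hL_k\rangle+K\rho_n\tr\hL_k=p-1=\langle\bS_k,\bL_k^*\rangle .
\]
Combining this with \eqref{eq:noise}, we get
\[
\frac{\sqrt p}{2a}\fro{\bE_k}\ge-\langle\bS_k,\bE_k\rangle\ge\Big(K-\frac17\Big)\rho_n\tr\hL_k\ge\frac{K\rho_n\,arp}{4}
\]
for every $k$. Hence $\fro{\bE}\ge\frac12a^2rK^{3/2}\rho_n\sqrt p$, which by \eqref{eq:Bcube} is at least $B\sqrt r/384$. For large $r$ this contradicts \eqref{eq:bound}.\hfill$\square$

\end{document}
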